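\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}

\title{A Sharp Covariance Condition for Uniform Accuracy of\\
High-Gain 3DVAR for the Lorenz '63 Model with $x$ Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 3DVAR filter corrects unobserved variables through the off-diagonal
entries of a fixed model covariance $C$. Law, Shukla and Stuart proved
accuracy of this filter for the Lorenz '63 model, with $x$ observed in
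Gaussian noise, when $C$ is a multiple of the identity, and left the
non-diagonal case open. We treat general $C$ in the high-gain regime,
where $\tau=h(1+\eta)$ is small. Here $h$ is the time between
observations, $\epsilon^2$ is the noise variance and
$\eta=\epsilon^2/C_{11}$. For small noise, an exponential accuracy
estimate that holds for every initial guess, every true solution on the
global attractor and all small $\tau$ exists if and only if
\[
\alpha^2C_{13}^2<4b\,C_{11}(C_{11}+\alpha C_{12}),
\]
where $\alpha,b$ are the Lorenz parameters. The long-time mean square
error is then asymptotic to an explicit multiple of
$\epsilon^2/(1+2\eta)$, as this quantity and $\tau$ tend to zero. The
earlier bound was of order $\epsilon^2/h$. For small $h$ and
$h\epsilon^2$, tuning $\eta$ gives the order $h\epsilon^2$, which is
minimax optimal when the Rayleigh parameter exceeds one. If the
inequality is strictly reversed and the true solution is the equilibrium
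at the origin, the noise-free filter has, for all small $\tau$, a spurious
attracting state at distance of order $1/\tau$ from the truth. Apart from
the case of equality, the accuracy and divergence theorems have
continuous time counterparts.
\end{abstract}

\section{Introduction}

A filter estimates the state of a dynamical system from a stream of
partial and noisy observations. In the geophysical sciences the exact
Bayesian filter is too expensive, and Gaussian approximations are used in
its place. The simplest is 3DVAR \cite{Lorenc}, which describes the
uncertainty in every forecast by the same covariance matrix $C$. The size
of $C$ fixes the weight given to the data. Its shape fixes how a misfit in
an observed variable is passed on to the unobserved ones.

The role of the size has been studied in depth. Hayden, Olson and Titi
\cite{HOT} showed that frequent insertion of exact partial observations
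synchronizes the Lorenz '63 and two-dimensional Navier--Stokes equations.
Their work led to accuracy theorems for 3DVAR with inflated covariance
\cite{Brett,Blomker,LSS,LSSS}. Our starting point is the theorem of Law,
Shukla and Stuart \cite[Theorem 3.2]{LSS} for the Lorenz '63 model, with
$x$ observed at intervals $h$ in Gaussian noise of variance $\epsilon^2$.
For $C=\eta^{-1}\epsilon^2I$, with $h$ and $\eta$ both small, it bounds
the error $\delta_k$ by
\begin{equation}\label{eq:old}
\limsup_{k\to\infty}\E|\delta_k|^2\le\frac{2\epsilon^2}{\lambda h}
\end{equation}
for some $\lambda>0$. Those authors draw attention to two limitations. The
bound deteriorates as the data become more frequent. Also, the relation
between $C$ and the observation operator that is needed for accuracy is
left open, even for this model, once $C$ is not diagonal.

Later work has extended the theory in other directions. Sanz-Alonso and
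Stuart \cite{SAS} allow a general gain under a squeezing hypothesis, for a
filter projected onto a ball; in their chaotic examples they verify the
hypothesis for direct insertion. Olja\v{c}a, Br\"ocker and Kuna \cite{OBK}
prove almost sure bounds for direct insertion with unbounded noise. They
meet the same deterioration for small $h$, and suggest that cancellation
between successive errors should counteract it. For the Navier--Stokes
equations in continuous time, Bessaih, Olson and Titi \cite{BOT} bound the
error of nudging with noisy data, and Biswas and Branicki \cite{BB} give
sufficient conditions on the covariance. For Lorenz systems coupled
continuously and without noise, Brown and Rulkov \cite{BR} compute linear
stability thresholds, and Wu, Chen and Cai \cite{WCC} give sufficient
conditions for synchronization which allow feedback from $x$ to $y$. We
know of no earlier necessary and sufficient condition on the shape of $C$
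for this problem.

This paper removes both limitations of \eqref{eq:old} in the regime where
$\tau=h(1+\eta)$ is small, with $\eta=\epsilon^2/C_{11}$. The parameter
$\eta$ itself may be large, and the filter is not truncated or otherwise
modified. We show that accuracy at small noise, uniformly over small
$\tau$, initial guesses and true solutions on the global attractor, is
equivalent to one quadratic inequality in the entries of $C$. Under that
inequality we find the long-time error to leading order, including its
constant, as $\tau$ and $\epsilon^2/(1+2\eta)$ tend to zero.

The main difficulty is that a non-diagonal analysis step is an oblique
map. The energy, which is conserved by the nonlinearity, can increase in
such a step. The quadratic form which is conserved by the analysis step
produces cubic terms in the forecast. We interpolate between the two and
control the discrepancy with the second invariant $x^2-2\alpha z$ of the
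undamped, unforced Lorenz equations. Several ingredients are classical:
this invariant (see \cite{Kus}), the coordinates of Luenberger's
reduced-order observer \cite{Luenberger}, saturation as a tool in
high-gain problems \cite{EK}, and subtraction of an Ornstein--Uhlenbeck
process, used for 3DVAR in \cite{Blomker}. That high gain can fail to give
global stability in nonlinear systems is also well known \cite{KM}.

Section \ref{sec:setup} describes the model and the filters. Section
\ref{sec:dt} contains the discrete time results: accuracy (Theorem
\ref{t:acc}), its converse (Theorem \ref{t:div}) and a lower bound for
arbitrary estimators (Proposition \ref{p:minimax}). Section \ref{sec:ct}
treats continuous time data. Section \ref{sec:ex} gives examples, and
section \ref{sec:conc} records what remains open.

\section{Set-Up}\label{sec:setup}

\subsection{Forward Model: Lorenz '63}

Fix any $\alpha,b,r>0$. The Lorenz equations \cite{Lorenz} for
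$u=(u_x,u_y,u_z)$ are
\begin{equation}\label{eq:lorenz}
\dot u=\cF(u):=\bigl(\alpha(u_y-u_x),\ ru_x-u_y-u_xu_z,\ u_xu_y-bu_z\bigr).
\end{equation}
The coordinates in \cite{LSS} differ from these by a translation in $u_z$,
which does not affect the filter. Solutions exist for all positive time.
There is a compact global attractor $\cA$, the union of all orbits that are
bounded on $\R$ \cite{Temam}; in particular $0\in\cA$. Throughout, the true
solution $v$ is a deterministic solution of \eqref{eq:lorenz} with
$v(0)\in\cA$, the initial guess $m_0\in\R^3$ is deterministic, and the
observation operator is $H=(1,0,0)$. We write $|\cdot|$ for the Euclidean
norm and $\|X\|_j=(\E|X|^j)^{1/j}$.

\subsection{3DVAR: Discrete Time Data}

Let $t_k=kh$ and let $\Psi$ be the time-$h$ map of \eqref{eq:lorenz}. The
data are $y_k=Hv(t_k)+\epsilon\gamma_k$, $k\ge1$, where the $\gamma_k$ are
independent $N(0,1)$ variables. Any positive definite model covariance can
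be written as
\[
C=\eta^{-1}\epsilon^2\Sigma,\qquad \Sigma_{11}=1 .
\]
Decreasing $\eta$ with the shape $\Sigma$ held fixed is variance inflation.
Put
\[
\kappa=(\kappa_1,\kappa_2)^T=(\Sigma_{12},\Sigma_{13})^T,\qquad
S=\Sigma H^*=(1,\kappa_1,\kappa_2)^T,\qquad g=\frac1{1+\eta}.
\]
The Kalman gain $CH^*(\epsilon^2+HCH^*)^{-1}$ equals $gS$, so the filter is
\begin{equation}\label{eq:filter}
m_{k+1}=\Psi(m_k)+g\bigl(y_{k+1}-H\Psi(m_k)\bigr)S .
\end{equation}
This recursion also makes sense for $\eta=0$ and for $\epsilon=0$, and we
allow these values. The case studied in \cite{LSS} has $\kappa=0$. Our
results are expressed in terms of
\begin{equation}\label{eq:tausigma}
\tau=\frac hg=h(1+\eta),\qquad \sigma^2=\frac{\epsilon^2}{1+2\eta},
\end{equation}
and
\begin{equation}\label{eq:Delta}
a=1+\alpha\kappa_1,\qquad c=\alpha\kappa_2,\qquad \Delta=4ab-c^2 .
\end{equation}
The inequality in the abstract is $\Delta>0$.

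\subsection{3DVAR: Continuous Time Data}

Here the data satisfy $dY=Hv\,dt+\epsilon\,dB$, with $B$ a standard scalar
Brownian motion. For the same $C$, with $\eta>0$, the filter derived in
\cite{Blomker,LSS} is
\begin{equation}\label{eq:cfilter}
dm=\cF(m)\,dt+\eta^{-1}S\,(dY-Hm\,dt),\qquad m(0)=m_0 .
\end{equation}
In this setting \eqref{eq:tausigma} is replaced by
\begin{equation}\label{eq:ctausigma}
\tau=\eta,\qquad\sigma^2=\frac{\epsilon^2}{2\eta}.
\end{equation}

\section{Analysis of Discrete Time 3DVAR}\label{sec:dt}

From now on $M$ denotes a positive constant which depends only on
$\alpha,b,r,\kappa$ and may change from line to line. We write $O(f)$ for a
term bounded in norm by $Mf$. Some factors $|\kappa|$ are kept explicit, to
show which terms are absent in the diagonal case.

\subsection{Preliminary Calculations}\label{ssec:prelim}

For $t\in[t_k,t_{k+1})$ let $m(t)$ solve \eqref{eq:lorenz} with
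$m(t_k)=m_k$. Set $\delta(t)=m(t)-v(t)$ and $\delta_k=\delta(t_k)$, and let
$\delta_\perp=(\delta_y,\delta_z)^T$. Define
\[
D=\begin{pmatrix}1&0\\0&b\end{pmatrix},\qquad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
e_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad
n(t)=\begin{pmatrix}r-v_z(t)\\v_y(t)\end{pmatrix}.
\]
Since $\cA$ is compact, $|v|+|n|\le M$. Between observation times
\begin{equation}\label{eq:forecast}
\dot\delta_x=\alpha(\delta_y-\delta_x),\qquad
\dot\delta_\perp=\bigl((v_x+\delta_x)J-D\bigr)\delta_\perp+\delta_xn .
\end{equation}
At time $t_k$, $k\ge1$, the values before and after the analysis step are
related by
\begin{equation}\label{eq:analysis}
\delta^+=\delta^--g(\delta_x^--\epsilon\gamma_k)S .
\end{equation}

The vector $\omega=\delta_\perp-\delta_x\kappa$ is unchanged by
\eqref{eq:analysis}. By \eqref{eq:forecast} it satisfies
\begin{equation}\label{eq:omega}
\dot\omega=A(v_x+\delta_x)\,\omega+\delta_x\tilde n+\delta_x^2J\kappa,
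\qquad \tilde n=n+A(v_x)\kappa+\alpha\kappa,
\end{equation}
where
\begin{equation}\label{eq:A}
A(s)=sJ-D-\alpha\kappa e_1^T=\begin{pmatrix}-a&-s\\ s-c&-b\end{pmatrix},
\qquad \det A(s)=s^2-cs+ab .
\end{equation}
This matrix explains the role of $\Delta$. If $\Delta\le0$ then $A(s)$ is
singular for some real $s$. If $\Delta>0$ then both $D$ and
$D+\alpha\kappa e_1^T$ have positive definite symmetric part. Taking convex
combinations, we then find $\lambda_0\in(0,1]$ such that
\begin{equation}\label{eq:coercive}
\bigl\langle (sJ-D-\chi\alpha\kappa e_1^T)w,w\bigr\rangle\le-\lambda_0|w|^2
\qquad\text{for all } s\in\R,\ \chi\in[0,1],\ w\in\R^2 .
\end{equation}

Next we remove the noise from the analysis step. Let
\begin{equation}\label{eq:zeta}
\zeta_0=0,\qquad\zeta_{k+1}=(1-g)\zeta_k+g\epsilon\gamma_{k+1},
\end{equation}
and put $\zeta(t)=\zeta_k$ on $[t_k,t_{k+1})$. This is a centred Gaussian
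process whose variance increases to $g\epsilon^2/(2-g)=\sigma^2$. The number
$N(s,t)$ of observation times in $(s,t]$ is at least $(t-s)/h-1$. Hence, for
$0\le s\le t$,
\begin{equation}\label{eq:cov}
(1-g)^{N(s,t)}\le3e^{-(t-s)/\tau},\qquad
0\le\E\zeta(s)\zeta(t)\le3\sigma^2e^{-(t-s)/\tau}.
\end{equation}
Define $p\in\R$ and $q=(q_1,q_2)^T\in\R^2$ by $(p,q)=\delta-\zeta S$, and set
\[
f=|\zeta|+|\kappa|\zeta^2 .
\]
Then \eqref{eq:forecast} becomes
\begin{equation}\label{eq:pq}
\begin{aligned}
\dot p&=\alpha(q_1-p)+\alpha(\kappa_1-1)\zeta,\\
\dot q&=\bigl((v_x+\zeta+p)J-D\bigr)q+pn+p\zeta J\kappa+O(f),
\end{aligned}
\end{equation}
where the last term is $\zeta(n+(v_xJ-D)\kappa)+\zeta^2J\kappa$. The
analysis step becomes
\begin{equation}\label{eq:pqjump}
p^+=(1-g)p^-,\qquad q^+=q^--gp^-\kappa .
\end{equation}

\subsection{Accuracy Theorem}

\begin{theorem}\label{t:acc}
Assume that $\Delta>0$. There are $\tau_*\in(0,1]$ and $\lambda,M>0$,
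depending only on $\alpha,b,r,\kappa$, with the following property. Let
$h>0$, $\eta\ge0$ and $\epsilon\ge0$ satisfy
\begin{equation}\label{eq:cond}
\tau\,(1+|\kappa|^2\sigma^2)\le\tau_* .
\end{equation}
Then for all $v(0)\in\cA$, $m_0\in\R^3$ and $k\ge0$,
\begin{equation}\label{eq:main}
\|\delta_k\|_2\le Me^{-\lambda t_k}\bigl(|\delta_0|+\tau|\kappa||H\delta_0|^2\bigr)
+M\bigl(\sigma+|\kappa|\sigma^2\bigr).
\end{equation}
If in addition $\sigma\le1$, then
\begin{equation}\label{eq:gauss}
\limsup_{k\to\infty}\|\delta_k-\zeta_kS\|_2\le M\sigma\bigl(\sqrt\tau+|\kappa|\sigma\bigr)
\end{equation}
and
\begin{equation}\label{eq:sharp}
\limsup_{k\to\infty}\Bigl|\,\E|\delta_k|^2-(1+|\kappa|^2)\sigma^2\Bigr|
\le M\sigma^2\bigl(\sqrt\tau+|\kappa|\sigma\bigr).
\end{equation}
\end{theorem}

When $\kappa=0$, condition \eqref{eq:cond} is just $h(1+\eta)\le\tau_*$ and
does not restrict the noise. In that case \eqref{eq:main} replaces the
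right-hand side of \eqref{eq:old} by $M\epsilon^2/(1+2\eta)$.

\begin{proof}
\emph{Step 1: the global bound.} Let $U$, $\lambda$, $\tau_1$ and $M_1$ be
given by Lemma \ref{l:lyap} below, and take $\tau_*\le\tau_1$. That lemma
and Gronwall's inequality give, pathwise,
\[
U(t)\le\cE(0,t)U(0)+M_1\int_0^t\cE(s,t)f(s)\,ds,
\]
where
\[
\cE(s,t)=\exp\Bigl(-2\lambda(t-s)+M_1\tau|\kappa|^2\int_s^t\zeta(s')^2\,ds'\Bigr).
\]
Decrease $\tau_*$ so that $192M_1\tau_*^2\le1$ and $2M_1\tau_*\le\lambda$.
By \eqref{eq:cond}, Lemma \ref{l:exp} applies with
$\vartheta=8M_1\tau|\kappa|^2$ and gives
\[
\|\cE(s,t)\|_8\le\exp\bigl(-(2\lambda-2M_1\tau|\kappa|^2\sigma^2)(t-s)\bigr)
\le e^{-\lambda(t-s)} .
\]
Since $\zeta$ is Gaussian, $\|f(s)\|_8\le M(\sigma+|\kappa|\sigma^2)$. Also
$|\delta|\le M(|\zeta|+U)$ by \eqref{eq:Uequiv}, and $(p,q)(0)=\delta_0$.
The inequalities of Minkowski and H\"older therefore yield
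\begin{equation}\label{eq:L4}
\|\delta(t)\|_4\le Me^{-\lambda t}\bigl(|\delta_0|+\tau|\kappa||H\delta_0|^2\bigr)
+M\bigl(\sigma+|\kappa|\sigma^2\bigr),\qquad t\ge0 .
\end{equation}
This contains \eqref{eq:main}.

\emph{Step 2: the observed component.} Now let $\sigma\le1$, so that
$\limsup_{t\to\infty}\|\delta(t)\|_4\le M\sigma$. Between observation times
$\dot p=\alpha(\delta_y-\delta_x)$, and each analysis step multiplies $p$ by
$1-g$. By \eqref{eq:cov},
\begin{equation}\label{eq:pbound}
|p(t)|\le3e^{-t/\tau}|p(0)|+M\int_0^te^{-(t-s)/\tau}|\delta(s)|\,ds .
\end{equation}
Hence $\limsup_{t\to\infty}\|p(t)\|_2\le M\tau\sigma$.

\emph{Step 3: the unobserved components.} Let
\[
\rho(t)=\int_0^te^{-(t-s)}\zeta(s)\tilde n(s)\,ds .
\]
As $\tilde n$ is deterministic and bounded, $\rho(t)$ is a centred Gaussian
vector, and \eqref{eq:cov} gives
\[
\E|\rho(t)|^2\le M\sigma^2\int_0^t\!\!\int_0^te^{-(t-s)}e^{-|s-s'|/\tau}\,ds'\,ds
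\le M\tau\sigma^2 .
\]
Thus $\|\rho(t)\|_4\le M\sqrt\tau\,\sigma$. The function $\omega-\rho$ has no
jumps. By \eqref{eq:omega} and $\delta_x=\zeta+p$,
\[
\frac{d}{dt}(\omega-\rho)=A(v_x+\delta_x)(\omega-\rho)
+\bigl(A(v_x+\delta_x)+I\bigr)\rho+p\tilde n+\delta_x^2J\kappa .
\]
Using \eqref{eq:coercive} with $\chi=1$ we obtain, for almost every $t$,
\[
\frac{d}{dt}|\omega-\rho|\le-\lambda_0|\omega-\rho|
+M(1+|\delta_x|)|\rho|+M|p|+|\kappa|\delta_x^2 .
\]
Integrate this inequality, take $L^2$ norms, and estimate the products by the
$L^4$ bounds on $\delta$ and $\rho$. The result is
\[
\limsup_{t\to\infty}\|\omega(t)\|_2
\le M\bigl((1+\sigma)\sqrt\tau\,\sigma+\tau\sigma+|\kappa|\sigma^2\bigr).
\]
Since $\delta-\zeta S=pS+(0,\omega)$ and $\tau,\sigma\le1$, this proves
\eqref{eq:gauss}. Finally,
\[
\bigl|\E|\delta_k|^2-|S|^2\,\E\zeta_k^2\bigr|
\le\|\delta_k-\zeta_kS\|_2\bigl(\|\delta_k\|_2+|S|\sigma\bigr),
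\]
and \eqref{eq:sharp} follows because $\E\zeta_k^2\to\sigma^2$ and
$|S|^2=1+|\kappa|^2$.
\end{proof}

It remains to prove the two lemmas. The first is the core of the argument.
It holds for each realization of the noise and for errors of any size.

\begin{lemma}\label{l:lyap}
Assume that $\Delta>0$. There are $\tau_1\in(0,1]$ and $\lambda,M,M_1>0$,
depending only on $\alpha,b,r,\kappa$, such that for $\tau\le\tau_1$ there is
a function $U(t)$ with the following properties. It satisfies
\begin{equation}\label{eq:Uequiv}
M^{-1}(|p|+|q|)\le U\le M\bigl(|p|+|q|+\tau|\kappa|p^2\bigr).
\end{equation}
It does not increase in the analysis steps. Between them it is absolutely
continuous and, almost everywhere,
\begin{equation}\label{eq:Udot}
\dot U\le\bigl(-2\lambda+M_1\tau|\kappa|^2\zeta^2\bigr)U+M_1f .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: definition of $U$.} Set
\[
\theta=\frac{\lambda_0}{4\alpha},\qquad
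L=\frac{\theta}{16(1+|\kappa|)\tau},\qquad
\mu=\frac{\alpha|\kappa|}{2L}.
\]
Then $2L|\kappa|\le\theta/(8\tau)$ and $\mu\le M\tau|\kappa|$. We take
$\tau_1$ so small that $\mu\le\frac12$ and $\mu|\kappa|\le\theta/4$. The
function $\psi(p)=L\arctan(p/L)$ satisfies
\begin{equation}\label{eq:psi}
0<\psi'\le1,\qquad|\psi(p)|\le\min\{|p|,2L\},\qquad
1-\psi'(p)=\frac{p^2}{L^2+p^2}\le\frac{|p|}{2L}.
\end{equation}
Define
\[
\xi=q-\psi(p)\kappa,\qquad\cI=\frac{p^2}{2\alpha}-q_2,\qquad
\Theta(t)=\theta\Bigl(1-\frac{t-t_k}{2\tau}\Bigr)\quad\text{for }t\in[t_k,t_{k+1}),
\]
and
\begin{equation}\label{eq:U}
U=|\xi|+\mu\,\cI+\Theta|p| .
\end{equation}
Since $h/\tau=g\le1$, we have $\theta/2\le\Theta\le\theta$. Also
$|q|\le|\xi|+|\kappa||p|$, so that
$\mu|q_2|\le\frac12|\xi|+\frac\theta4|p|$. Therefore
\begin{equation}\label{eq:Utwo}
\frac12|\xi|+\frac\theta4|p|+\frac{\mu p^2}{2\alpha}\le U
\le2|\xi|+2\theta|p|+\frac{\mu p^2}{2\alpha},
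\end{equation}
and this implies \eqref{eq:Uequiv}.

\emph{Step 2: the analysis step.} By \eqref{eq:pqjump},
\[
\xi^+-\xi^-=-\kappa\int_{p^+}^{p^-}\bigl(1-\psi'(s)\bigr)\,ds .
\]
As $p^+$ lies between $0$ and $p^-$, the last bound in \eqref{eq:psi} gives
\[
|\xi^+|-|\xi^-|\le\frac{|\kappa|}{4L}\bigl((p^-)^2-(p^+)^2\bigr)
=\frac{\mu}{2\alpha}\bigl((p^-)^2-(p^+)^2\bigr).
\]
This possible increase is cancelled by the second term of $U$, since
\[
\mu(\cI^+-\cI^-)=-\frac{\mu}{2\alpha}\bigl((p^-)^2-(p^+)^2\bigr)+\mu g\kappa_2p^- .
\]
The third term changes by
$\theta(1-g)|p^-|-\theta(1-\frac g2)|p^-|=-\frac12\theta g|p^-|$. In total,
\[
U^+-U^-\le\bigl(\mu|\kappa|-\tfrac12\theta\bigr)g|p^-|\le0 .
\]

\emph{Step 3: the forecast step.} Put $Z=|\kappa||\zeta|$, and write
$\psi,\psi'$ for the values at $p$. By \eqref{eq:pq},
\[
\dot\xi=\bigl((v_x+\zeta+p)J-D-\psi'\alpha\kappa e_1^T\bigr)(\xi+\psi\kappa)
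+p(n+\alpha\psi'\kappa)+p\zeta J\kappa+O(f).
\]
To the matrix acting on $\xi$ we apply \eqref{eq:coercive} with
$\chi=\psi'$. By \eqref{eq:psi}, the same matrix applied to $\psi\kappa$
gives a vector of norm at most $(M+Z+2L|\kappa|)|p|$. Hence, almost
everywhere,
\begin{equation}\label{eq:d1}
\frac{d}{dt}|\xi|\le-\lambda_0|\xi|+\Bigl(M+\frac{\theta}{8\tau}+2Z\Bigr)|p|+Mf .
\end{equation}
Next, $|\dot p|\le\alpha|\xi|+M|p|+Mf$ and $\alpha\Theta\le\lambda_0/4$, so
\begin{equation}\label{eq:d2}
\frac{d}{dt}\bigl(\Theta|p|\bigr)\le\frac{\lambda_0}{4}|\xi|
+\Bigl(M-\frac{\theta}{2\tau}\Bigr)|p|+Mf .
\end{equation}
In the derivative of $\cI$ the two terms $pq_1$ cancel, leaving
\[
\dot\cI=-p^2+bq_2-(v_x+\zeta)q_1-(v_y+\zeta)p+O(f).
\]
Since $\mu\le M\tau|\kappa|$ and $Z\le1+Z^2$, it follows that
\begin{equation}\label{eq:d3}
\mu\,\dot\cI\le-\mu p^2+M\tau(1+Z^2)(|\xi|+|p|)+Mf .
\end{equation}
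Add \eqref{eq:d1}, \eqref{eq:d2} and \eqref{eq:d3}, and use
$2Z\le\theta/(8\tau)+8\tau Z^2/\theta$. This gives
\[
\dot U\le-\Bigl(\frac{3\lambda_0}{4}-M\tau\Bigr)|\xi|
-\Bigl(\frac{\theta}{4\tau}-M\Bigr)|p|-\mu p^2+M\tau Z^2(|\xi|+|p|)+Mf .
\]
If $\tau_1$ is small enough, the first three terms are at most
$-\frac12\lambda_0|\xi|-\theta|p|-\mu p^2$. By \eqref{eq:Utwo} this is at
most $-2\lambda U$ with $\lambda=\min\{\lambda_0/8,\alpha\}$. The lower bound
in \eqref{eq:Utwo} gives $|\xi|+|p|\le MU$, and \eqref{eq:Udot} follows.
\end{proof}

The second lemma is a standard estimate for Gaussian quadratic forms.

\begin{lemma}\label{l:exp}
If $\vartheta\ge0$ and $24\vartheta\tau\sigma^2\le1$, then for $0\le s\le t$
\[
\E\exp\Bigl(\vartheta\int_s^t\zeta(s')^2\,ds'\Bigr)\le\exp\bigl(2\vartheta\sigma^2(t-s)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\ell_i$ be the eigenvalues of the covariance operator of $\zeta$ on
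$L^2(s,t)$. Their sum is $\int_s^t\E\zeta^2\le\sigma^2(t-s)$. By
\eqref{eq:cov} and the Schur test, $\ell_i\le6\tau\sigma^2$, so
$2\vartheta\ell_i\le\frac12$. By the Karhunen--Lo\`eve expansion the
expectation equals $\prod_i(1-2\vartheta\ell_i)^{-1/2}$. Now use
$(1-x)^{-1/2}\le e^x$ for $0\le x\le\frac12$.
\end{proof}

\subsection{Divergence Theorem}

We now show that the hypothesis $\Delta>0$ is necessary, for every choice of
$\alpha,b,r$. It is enough to consider the true solution $v\equiv0$. When
$\Delta\le0$, let $s_*$ be a root of largest modulus of $s^2-cs+ab$. This
root is real, and $|s_*|=(|c|+\sqrt{-\Delta})/2$.

\begin{theorem}\label{t:div}
Let $v\equiv0$.
\begin{enumerate}
\item[(i)] If $\Delta\le0$, there are no positive constants
$\tau_*,\lambda,M$ such that \eqref{eq:main} holds for all $m_0$, all $k$,
and all positive $h,\eta,\epsilon$ satisfying \eqref{eq:cond}.
\item[(ii)] If $\Delta<0$, there is $\tau_0>0$ such that the following holds
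for all $h>0$ and $\eta\ge0$ with $\tau\le\tau_0$. For $\epsilon=0$ the filter
\eqref{eq:filter} has an exponentially stable fixed point $m^*$ with $|m^*|$
of order $1/\tau$. There are an open neighbourhood $\mathcal O$ of $m^*$ and
a number $d>0$, both independent of $\epsilon$, such that for all
$m_0\in\mathcal O$, $\epsilon>0$ and $k\ge1$,
\begin{equation}\label{eq:meta}
\mathbb P\Bigl(\min_{0\le j\le k}|\delta_j|\ge\frac{|s_*|}{2\alpha\tau}\Bigr)
\ge1-2k\,e^{-d^2/(2\epsilon^2)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: rescaling.} Take $\epsilon=0$ and write $\delta=m=(X,W/\tau)$
with $X\in\R$ and $W=(W_1,W_2)^T$. In the time variable
$s=(t-t_k)/h\in[0,1]$, equation \eqref{eq:forecast} reads
\begin{equation}\label{eq:scaled}
\frac{dX}{ds}=g\alpha(W_1-\tau X),\qquad
\frac{dW}{ds}=g\tau\bigl((XJ-D)W+\tau rXe_1\bigr).
\end{equation}
Let $(X(s),W(s))$ be the solution with initial value $(X,W)$. One cycle of
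the filter is the map
\begin{equation}\label{eq:map}
(X,W)\mapsto(X+g\Phi_1,\ W+g\tau\Phi_2),
\end{equation}
where
\begin{align*}
\Phi_1&=\alpha\int_0^1\bigl(W_1(s)-\tau X(s)\bigr)\,ds-X(1),\\
\Phi_2&=\int_0^1\bigl((X(s)J-D)W(s)+\tau rX(s)e_1\bigr)\,ds-X(1)\kappa .
\end{align*}
Regard $g$ and $\tau$ as free parameters in \eqref{eq:scaled}. For $\tau=0$
the solution is $X(s)=X+g\alpha W_1s$, $W(s)=W$. Hence
$\Phi=(\Phi_1,\Phi_2)$ is a smooth function of $(X,W,g,\tau)$ on a
neighbourhood of $\R^3\times[0,1]\times\{0\}$, and at $\tau=0$
\[
\Phi_1=(1-g)\alpha W_1-X,\qquad
\Phi_2=\bigl((X+\tfrac12g\alpha W_1)J-D\bigr)W-(X+g\alpha W_1)\kappa .
\]
If we solve $\Phi_1=0$ for $X$ and substitute, $\Phi_2$ becomes
\begin{equation}\label{eq:R}
R_g(W)=A(\beta W_1)\,W,\qquad\beta=\alpha(1-g/2).
\end{equation}
By \eqref{eq:A}, $R_g$ vanishes at $W^*=\beta^{-1}(s_*,-a)^T$.

\emph{Step 2: proof of (i).} Suppose that such constants exist. Fix
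$h<\tau_*$, $k$ and $m_0$, and let $\epsilon,\eta\to0$. By continuity and
Fatou's lemma, \eqref{eq:main} also holds for $\epsilon=\eta=0$, that is, for
$g=1$ and $\tau=h$. Take $m_0=(0,W^{(0)}/h)$. Then $m_k=(0,W^{(k)}/h)$ for
all $k$, and
\[
|W^{(k)}|\le Me^{-\lambda kh}|W^{(0)}| .
\]
For fixed $W^{(0)}$ the iterates are thus bounded uniformly in $h$. By
\eqref{eq:map}, the increment $W^{(k+1)}-W^{(k)}$ differs from
$hR_1(W^{(k)})$ by at most a constant times $h^2$. This is a consistent
one-step scheme for $\dot W=R_1(W)$. Letting $h\to0$, we conclude that every
solution of this equation satisfies
\begin{equation}\label{eq:limitdecay}
|W(t)|\le Me^{-\lambda t}|W(0)| .
\end{equation}
If $s_*\ne0$, this is contradicted by the equilibrium $W^*\ne0$. If $s_*=0$,
then $A(0)$ is singular. But $A(0)$ is the Jacobian of $R_1$ at the origin,
so letting $W(0)\to0$ in \eqref{eq:limitdecay} gives
$|e^{tA(0)}w|\le Me^{-\lambda t}|w|$ for all $w$. This is again a
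contradiction.

\emph{Step 3: proof of (ii).} The Jacobian of $R_g$ at $W^*$ is
\[
K=\begin{pmatrix}0&-s_*\\2s_*-c&-b\end{pmatrix},
\]
whatever the value of $g$. Let $s_{**}=c-s_*$ be the other root. Since
$\Delta<0$ the roots are distinct, and $|s_{**}|\le|s_*|$. Hence
$\det K=s_*(s_*-s_{**})>0$. The trace of $K$ is $-b$, so its eigenvalues
$\nu_\pm$ have negative real part.

Let $\Phi'$ be the Jacobian of $\Phi$ with respect to $(X,W)$. At $\tau=0$ and
at the zero $((1-g)\alpha W_1^*,W^*)$ of $\Phi$, the upper left entry of
$\Phi'$ is $-1$ and its Schur complement is $K$. So $\Phi'$ is invertible
there. By the implicit function theorem and compactness of $[0,1]$, this zero
persists for all $g\in[0,1]$ and all small $\tau$, and it converges uniformly
in $g$ as $\tau\to0$. For $g>0$ it gives a fixed point $m^*$ of the filter.
Because $|W_1^*|\ge|s_*|/\alpha$, for small $\tau$ we have
\[
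\frac{|s_*|}{2\alpha\tau}<|m^*|\le\frac M\tau .
\]

The derivative of \eqref{eq:map} at the fixed point is $I+gT$, where
$T=\operatorname{diag}(1,\tau,\tau)\,\Phi'$. At $\tau=0$ the eigenvalues of
$T$ are $-1,0,0$. Moreover, as $\tau\to0$,
\[
\tau^{-2}\det(T-\tau\nu I)=\det\bigl(\Phi'-\nu\operatorname{diag}(\tau,1,1)\bigr)
\longrightarrow-\det(K-\nu I),
\]
uniformly in $g$ and locally uniformly in $\nu\in\mathbb C$. By Rouch\'e's
theorem the eigenvalues of $T$ are therefore
\begin{equation}\label{eq:eig}
-1+o(1),\qquad\tau\bigl(\nu_++o(1)\bigr),\qquad\tau\bigl(\nu_-+o(1)\bigr),
\end{equation}
uniformly in $g\in[0,1]$. We have $|1+g(-1+o(1))|\le1-g(1-o(1))$ and
$|1+g\tau\nu|^2=1+g\tau(2\operatorname{Re}\nu+g\tau|\nu|^2)$. Hence there is
$\tau_0>0$ such that $I+gT$ has spectral radius less than one for all
$g\in(0,1]$ and $0<\tau\le\tau_0$.

Fix such $g$ and $\tau$. In a suitable norm, the noise-free filter map is a
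strict contraction on a small open ball $\mathcal O$ centred at $m^*$. We
choose the ball so small that $|m|\ge|s_*|/(2\alpha\tau)$ on it. At step $j$
the noise adds $g\epsilon\gamma_jS$ to this map. So there is $d>0$ such that
the iterates remain in $\mathcal O$ as long as $\epsilon|\gamma_j|\le d$. The
Gaussian tail bound and a union bound give \eqref{eq:meta}.
\end{proof}

\begin{remark}
If $a>0$, the eigenvalues of $A(0)$ are negative. The argument of Step 3,
with $A(0)$ in place of $K$, then shows that the correct state $m=0$ is
locally attracting for small $\tau$. Thus for $0<4ab<c^2$ the noise-free
filter has at least two attracting states, and its failure cannot be detected
by linearizing about $v\equiv0$.
\end{remark}

\subsection{Optimal Inflation}

By \eqref{eq:sharp}, inflating the covariance increases the leading term of
the error. Suppose that $\Delta>0$ and $h<\tau_*/2$, and choose $\eta$ so that
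$\tau=\tau_*/2$. Then $\sigma^2\le2h\epsilon^2/\tau_*$. If $h\epsilon^2$ is
small enough that $|\kappa|\sigma\le1$, condition \eqref{eq:cond} holds, and
\eqref{eq:main} gives, for each $m_0$,
\begin{equation}\label{eq:opt}
\limsup_{k\to\infty}\ \sup_{v(0)\in\cA}\E|\delta_k|^2\le Mh\epsilon^2 .
\end{equation}
This is smaller than \eqref{eq:old} by a factor of order $h^2$. Le Cam's
two-point method \cite{Tsybakov} shows that, for $r>1$, no estimator achieves
a better order.

\begin{proposition}\label{p:minimax}
Let $r>1$. There is $c_0>0$, depending only on $\alpha,b,r$, such that for
$h\le1$, $0<h\epsilon^2\le1$, every $k\ge1$ and every measurable
$\hat m:\R^k\to\R^3$,
\[
\sup_{v(0)\in\cA}\E\bigl|\hat m(y_1,\dots,y_k)-v(t_k)\bigr|^2\ge c_0h\epsilon^2 .
\]
\end{proposition}

\begin{proof}
For $r>1$ the origin is hyperbolic, with exactly one positive eigenvalue
$\lambda_u$. Fix a nonzero solution $u$ on its one-dimensional unstable
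manifold. This solution is bounded on $\R$, so it lies in $\cA$. There is
$M_0$ such that $M_0^{-1}e^{\lambda_ut}\le|u(t)|\le M_0e^{\lambda_ut}$ for
$t\le0$. Choose $t_*\le0$ with $e^{2\lambda_ut_*}=h\epsilon^2$, and consider
the two true solutions $v^0\equiv0$ and $v^1(t)=u(t-t_k+t_*)$. The
corresponding laws $\mathbb P_0,\mathbb P_1$ of $(y_1,\dots,y_k)$ are Gaussian
with covariance $\epsilon^2I$. The squared distance between their means,
divided by $\epsilon^2$, is at most
\[
M_0^2h\sum_{i\ge0}e^{-2\lambda_uhi}\le M_0^2\Bigl(1+\frac1{2\lambda_u}\Bigr)=:d_0^2 .
\]
Hence $\int\min(d\mathbb P_0,d\mathbb P_1)\ge2\,\mathbb P(\gamma_1>d_0/2)$.
Since $|\hat m|^2+|\hat m-u(t_*)|^2\ge\frac12|u(t_*)|^2$, the two mean square
errors sum to at least $M_0^{-2}h\epsilon^2\,\mathbb P(\gamma_1>d_0/2)$.
\end{proof}

\section{Analysis of Continuous Time 3DVAR}\label{sec:ct}

Let $m$ solve \eqref{eq:cfilter}, let $\delta=m-v$, and let $\tau,\sigma$ be
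given by \eqref{eq:ctausigma}. For $\Sigma=I$, and $\eta$ below an explicit
threshold, \cite[Theorem 4.1]{LSS} gives a long-time mean square bound of
order $\epsilon^2/\eta^2$. We show that for small $\eta$ and $\sigma$ the true
order is $\epsilon^2/\eta$, for every shape with $\Delta>0$.

\begin{theorem}\label{t:ct}
\begin{enumerate}
\item[(i)] Assume that $\Delta>0$. There are $\tau_*,\lambda,M>0$, depending
only on $\alpha,b,r,\kappa$, such that the following holds under
\eqref{eq:cond}. For all $v(0)\in\cA$ and $m_0\in\R^3$, equation
\eqref{eq:cfilter} has a unique global solution, and \eqref{eq:L4} holds. If
in addition $\sigma\le1$, then
\[
\limsup_{t\to\infty}\Bigl|\,\E|\delta(t)|^2-(1+|\kappa|^2)\frac{\epsilon^2}{2\eta}\Bigr|
\le M\sigma^2\bigl(\sqrt\eta+|\kappa|\sigma\bigr).
\]
\item[(ii)] Assume that $\Delta<0$, $v\equiv0$ and $\epsilon=0$. For all
sufficiently small $\eta$, equation \eqref{eq:cfilter} has an exponentially
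stable equilibrium $m^*$ with $|m^*|\ge|s_*|/(2\alpha\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Replace \eqref{eq:zeta} by the Ornstein--Uhlenbeck process
\[
d\zeta=-\tau^{-1}\zeta\,dt+\tau^{-1}\epsilon\,dB,\qquad\zeta(0)=0 .
\]
Its variance increases to $\sigma^2$ and it satisfies the covariance bound in
\eqref{eq:cov}. So Lemma \ref{l:exp} remains valid. The pair
$(p,q)=\delta-\zeta S$ solves the random differential equation \eqref{eq:pq},
with $-p/\tau$ added to $\dot p$ and $-p\kappa/\tau$ added to $\dot q$. This
equation has a unique local solution.

Define $U$ by \eqref{eq:U}, now with $\Theta\equiv\theta$. The added terms
contribute $-(1-\psi')p\kappa/\tau$ to $\dot\xi$. By \eqref{eq:psi} this vector
has norm at most $\mu p^2/(\alpha\tau)$. They contribute
$-\mu p^2/(\alpha\tau)+\mu\kappa_2p/\tau$ to $\mu\dot\cI$, and
$-\theta|p|/\tau$ to the derivative of $\theta|p|$. Their total contribution
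to $\dot U$ is thus at most
\[
(\mu|\kappa|-\theta)\frac{|p|}{\tau}\le-\frac{\theta}{2\tau}|p| .
\]
This replaces the term that came from $\dot\Theta$ in \eqref{eq:d2}. The rest
of Step 3 in the proof of Lemma \ref{l:lyap} is unchanged, so
\eqref{eq:Uequiv} and \eqref{eq:Udot} hold. They exclude blow-up, and they give
\eqref{eq:L4} by Step 1 of the proof of Theorem \ref{t:acc}.

The added terms cancel in $\omega=q-p\kappa$, so \eqref{eq:omega} still holds.
Also $\dot p=-p/\tau+\alpha(\delta_y-\delta_x)$, which gives
\eqref{eq:pbound}. Steps 2 and 3 of the proof of Theorem \ref{t:acc} therefore
apply without change.

(ii) In the variables $m=(X,W/\tau)$, equation \eqref{eq:cfilter} is
$\tau\dot X=\Phi_1$, $\dot W=\Phi_2$, where $\Phi$ is the function from the
proof of Theorem \ref{t:div} evaluated at $g=0$. The zero of $\Phi$ constructed
there is the required equilibrium. The Jacobian at this point is $T/\tau$, and
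by \eqref{eq:eig} its eigenvalues have negative real part for small $\tau$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Diagonal covariance}

Here $\kappa=0$ and $\Delta=4b>0$. Consider discrete time data with
$\tau\le\tau_*$ and $\sigma\le1$. Since $\tau\sigma^2\le h\epsilon^2$, estimate
\eqref{eq:gauss} gives
\[
\limsup_{k\to\infty}\E|\delta_\perp(t_k)|^2\le Mh\epsilon^2 .
\]
So the unobserved components have mean square error of order at most
$h\epsilon^2$ for every such $\eta$, including direct insertion ($\eta=0$). This
confirms, for the Lorenz '63 model, the cancellation anticipated in
\cite{OBK}.

\subsection{Climatological covariance}

A common practical choice of $C$ is a multiple of the covariance of an invariant
probability measure. Assume that this covariance is positive definite, and that
the measure is invariant under the symmetry
$(u_x,u_y,u_z)\mapsto(-u_x,-u_y,u_z)$. Then $u_x$, $u_y$ and $u_xu_z$ have mean
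zero, so $\kappa_2=0$. Averaging the identity
$\frac{d}{dt}u_x^2=2\alpha(u_xu_y-u_x^2)$ gives $\kappa_1=1$. Thus
$\Delta=4b(1+\alpha)>0$, and Theorems \ref{t:acc} and \ref{t:ct}(i) apply. At
equal $\eta$ and $\epsilon$, the leading term of the mean square error is twice
that of the diagonal choice.

\subsection{Covariances which fail}

Take the classical values $\alpha=10$ and $b=\frac83$, and any $r$. Every shape
with $\Sigma_{12}<-\frac1{10}$ has $\Delta<0$. So does the shape with unit
diagonal, $\Sigma_{12}=\Sigma_{23}=0$ and $\Sigma_{13}=\frac13$, for which
$\Delta=-\frac49$. A modest assumed correlation is therefore enough to create
the spurious state of Theorem \ref{t:div}. Its distance from the truth grows
like $1/\tau$ as the gain is increased.

\section{Conclusions}\label{sec:conc}

For the Lorenz '63 model with $x$ observed at discrete times, Theorems
\ref{t:acc} and \ref{t:div} show that the uniform estimate \eqref{eq:main} holds
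exactly for the covariance shapes with $\Delta>0$. This condition does not
involve $r$. In the high-gain regime it settles the question about non-diagonal
covariances raised in \cite{LSS}. The same analysis replaces \eqref{eq:old} by
the asymptotic formula \eqref{eq:sharp} and, after tuning $\eta$, by the bound
\eqref{eq:opt}, whose order is optimal for $r>1$.

Three questions remain. First, we have not computed $\tau_*$, and we make no
claim about moderate gains. Second, the divergence theorem concerns the true
solution $v\equiv0$ and, in the presence of noise, times up to exponential order
in $\epsilon^{-2}$. It does not decide what happens when $\Delta\le0$ for a
typical chaotic solution, or as $k\to\infty$ with $\epsilon$ fixed. Third, Lemma
\ref{l:lyap} uses an invariant specific to this model and this observation
operator. Other observations, the Lorenz '96 model and the Navier--Stokes
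equations will need a substitute for it.

\end{document}
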